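# Worst-case learning curves for Gaussian process regression under power-law spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process regression (GPR), the Bayesian generalization error is the increment of the normalized stochastic complexity. In the power-law regimes analyzed so far, it has the order of the stochastic complexity per sample. We determine how much larger it can be. For every trace-class kernel, input distribution and square-integrable target, we bound it by the spectral estimate of the stochastic complexity per sample, with the approximation term multiplied by the square root of an explicit index. For eigenvalues $p^{-\alpha}$, target coefficients $p^{-\beta}$ and noise variance $n^t$ with $1-\alpha<t<1$, matching examples give the exact worst-case exponent of the learning curve, with and without the usual growth condition on the eigenfunctions. At constant noise and without that condition, the exponent is $\max\{\frac1\alpha-1,\frac{1-2\beta}{\alpha}+\frac1{2(\alpha+1)}\}$, and the error tends to zero for all such problems if and only if $\beta>\frac12+\frac{\alpha}{4(\alpha+1)}$.

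## 1 Introduction

A Gaussian process (GP) can be scored by the evidence it assigns to the training data or by its prediction of the next observation. The first score gives the normalized stochastic complexity (SC), and the second gives the Bayesian generalization error. Jin, Banerjee and Montúfar (2022) computed both when the kernel eigenvalues decay as $p^{-\alpha}$ and the target coefficients as $p^{-\beta}$. At constant noise their two exponents differ by exactly one, as if the power law for the SC could be differentiated. Their theorem on the generalization error assumes eigenfunctions of size $O(p^\tau)$ with $\tau<\frac{\alpha-1}2$, and a noise variance $n^t$ with $t>1-\frac{\alpha}{1+2\tau}$. An upper bound of the same order on the SC needs neither condition.

We ask how far the learning curve can rise above the SC per sample when these conditions are dropped. The answer involves a new scale, the index $d$ at which the signal-to-noise ratio $n\lambda_d/\sigma^2$ equals $d$. We first discuss earlier work and then list the results.

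**Learning curves.** Spectral bounds and approximations for GP learning curves go back to Opper and Vivarelli (1999) and Sollich and Halees (2002). The latter used diagonal kernels to show that problems with the same spectrum can have different prior-averaged squared errors. Hodgkinson et al. (2023) found that predictive losses can show double descent in the input dimension while the tuned marginal likelihood is monotone. We study the Kullback–Leibler (KL) error as a function of $n$, for one fixed kernel and target.

**Cumulative and individual risk.** The expected SC is the sum of the expected generalization errors at all smaller sample sizes. General bounds on this sum are due to Barron (1998) and, for GPs, to Seeger, Kakade and Foster (2008). They give little control of a single term, a difficulty raised by Barron (1987) and Grünwald and Kotłowski (2011). Van der Vaart and van Zanten (2011) bounded the posterior risk at a fixed sample size for Matérn and squared-exponential priors. Mourtada and Gaïffas (2022) obtained distribution-free bounds by replacing the Bayesian predictive density with a different estimator. Our bounds concern the predictive density itself.

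**Kernel ridge regression (KRR).** Under Gaussian design, the power laws for the squared error extend down to $t=1-\alpha$ (Cui et al., 2021). Later analyses of weak regularization use embedding or concentration conditions on the features (Li, Zhang and Lin, 2023; Cheng et al., 2024; Long, Peng and Wu, 2024). For bounded kernels, leave-one-out arguments (Forster and Warmuth, 2002; Zhang, 2003) need no such conditions. Applied to the KL error, they lose a factor $1+\sup_xk(x,x)/\sigma^2$. A gap of order $\sqrt d$ in a different problem, constrained least squares in $d$ dimensions, was found by Vaškevičius and Zhivotovskiy (2023).

**Contributions.**

- We bound the Bayesian generalization error at every sample size, with no condition on the eigenfunctions, the input distribution or the noise level (Theorem 6). The price relative to the cumulative bound is a square-root factor, which is optimal up to logarithms (Proposition 8).
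- We find the exact worst-case exponent under power laws for all $1-\alpha<t<1$ (Theorems 9 and 10). The noise threshold of Jin et al. is sharp, and two new regimes appear below it.
- At constant noise, we determine exactly when the power laws alone force the error to vanish (Corollary 11). Below the critical $\beta$ the learning curve can be unbounded, even for a bounded target and a correctly specified noise model.

## 2 Generalization error and stochastic complexity of GPR

We observe $D_n=\{(x_i,y_i)\}_{i=1}^n$. The inputs are i.i.d. from a distribution $\rho$ on $\Omega$, and $y_i=f(x_i)+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The model uses the true noise variance and the prior $\mathcal{GP}(0,k)$, where

$$k(x,x')=\sum_{p\ge1}\lambda_p\phi_p(x)\phi_p(x'),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\qquad\sum_p\lambda_p<\infty,$$

and the $\phi_p$ are orthonormal in $L^2(\rho)$. The target is $f=\sum_{p\ge0}\mu_p\phi_p\in L^2(\rho)$, where $\mu_0\phi_0$ is its component orthogonal to $(\phi_p)_{p\ge1}$. We set $\lambda_0=0$. Let $\bar m$ and $\bar k$ be the posterior mean and covariance. We write $\mathbb E_\epsilon$ for the expectation over the noise, and $\mathbb E$ for the expectation over both noise and inputs.

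**Definition 1 (Bayesian generalization error and normalized SC).** With $Z(D_n)$ denoting the marginal likelihood,

$$G(D_n)=\int\mathrm{KL}\big(\mathcal N(f(x),\sigma^2)\,\|\,\mathcal N(\bar m(x),\sigma^2+\bar k(x,x))\big)\,d\rho(x),\qquad F^0(D_n)=-\log\frac{Z(D_n)}{\prod_i\mathcal N(y_i\,|\,f(x_i),\sigma^2)}.$$

Throughout, $N=n/\sigma^2$. We use the normalized posterior variance, sampling variance and bias,

$$u(x)=\frac{\bar k(x,x)}{\sigma^2},\qquad v(x)=\frac{\mathrm{Var}_\epsilon\,\bar m(x)}{\sigma^2},\qquad b(x)=\frac{f(x)-\mathbb E_\epsilon\bar m(x)}{\sigma},$$

together with an information term and an approximation term,

$$\mathcal I_n=\frac12\sum_{p\ge1}\log(1+N\lambda_p),\qquad\mathcal A_n=\frac N2\sum_{p\ge0}\frac{\mu_p^2}{1+N\lambda_p}.$$

**Proposition 2 (Decomposition and cumulative bound).** We have $\mathbb E_\epsilon G(D_n)=G_1+G_2$, where

$$\frac12\int\frac{v}{1+u}\,d\rho\le G_1\le\frac12\int\log(1+u)\,d\rho,\qquad G_2=\frac12\int\frac{b^2}{1+u}\,d\rho.\tag{1}$$

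Moreover $\mathbb EG_1\le\mathcal I_n/n$, and, with the same $\sigma$ in every term,

$$\mathbb EF^0(D_n)=\sum_{m=0}^{n-1}\mathbb EG(D_m)\le\mathcal I_n+\mathcal A_n.\tag{2}$$

These facts are standard, and (2) is essentially the bound of Seeger et al. (2008). Appendix A gives a proof. The noise term $G_1$ thus always obeys the bound suggested by (2), so our question concerns $G_2$.

## 3 Worst-case analysis of GPR with power-law priors

We use the three conditions of Jin et al. (2022), and state in each result which of them are needed.

**Assumption 3 (Eigenvalues).** $\lambda_p=\Theta(p^{-\alpha})$ with $\alpha>1$.

**Assumption 4 (Target coefficients).** $|\mu_p|=O(p^{-\beta})$ with $\beta>\frac12$, and $|\mu_p|=\Theta(p^{-\beta})$ along a sequence of indices with bounded gaps.

**Assumption 5 (Eigenfunctions).** $\|\phi_p\|_\infty=O(p^\tau)$ with $\tau>0$.

For $\sigma^2=\Theta(n^t)$ with $t<1$, define

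$$\chi_1=\frac{1-t}\alpha-1,\qquad\chi_2=\frac{(1-2\beta)(1-t)}\alpha-t,\qquad t_\tau=1-\frac\alpha{1+2\tau}.$$

Let $\mu_0=0$. Under Assumptions 3 and 4 alone, (2) gives $\mathbb EF^0(D_n)/n=O(n^{\max\{\chi_1,\chi_2\}})$. Jin et al. (2022, Theorem 9) obtain $\mathbb E_\epsilon G(D_n)=\Theta(n^{\max\{\chi_1,\chi_2\}})$ with high probability if, in addition, Assumption 5 holds with $\tau<\frac{\alpha-1}2$ and $t>t_\tau$. We treat the whole range $t>1-\alpha$, in which only $o(n)$ eigenvalues exceed $\sigma^2/n$. The notation $\tilde O$ hides powers of $\log n$.

### 3.1 A bound that holds for every kernel

Let $L=\lceil40\log(4n+4)\rceil$. For $U\ge1$, consider the average and maximal effective dimensions at the inflated noise level $U\sigma^2$:

$$\mathcal D(U)=\sum_{p\ge1}\frac{N\lambda_p}{U+N\lambda_p},\qquad\mathcal D_\infty(U)=\operatorname*{ess\,sup}_x\sum_{p\ge1}\frac{N\lambda_p}{U+N\lambda_p}\phi_p(x)^2.$$

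With the convention $\inf\emptyset=\infty$, define

$$\Gamma_n=\min\Big\{\inf\{U+L\mathcal D(U):U\ge1,\ 2L\mathcal D(U)\le n\},\ \ \inf\{U\ge1:L\mathcal D_\infty(U)\le n\}\Big\}.\tag{3}$$

The first infimum is always finite and does not involve the eigenfunctions.

**Theorem 6 (Generalization error at a fixed sample size).** For every $\rho$, $k$ and $f$ as in Section 2, every $\sigma>0$ and every $n\ge1$,

$$\mathbb EG(D_n)\le\frac{\mathcal I_n+10\sqrt{\Gamma_n}\,\mathcal A_n}{n}.$$

The full proof is in Appendix C.1.

*Proof sketch.* The term $G_2$ is half the expected increment of the optimal value of a noiseless ridge regression problem. We bound this increment in three steps.

- **Reweighting step.** We down-weight inputs of high leverage until the remaining covariance concentrates at ridge $U$. The mass removed is at most $L\mathcal D(U)/n$. This adapts the coherence-reducing reweighting of Cohen et al. (2015).
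- **Influence step.** The contribution of the removed mass is governed by the covariance between the optimal value and the number of samples falling on that mass. This number fluctuates by at most $\sqrt{L\mathcal D(U)}$. The idea comes from bounds on threshold widths in percolation and reliability theory (Grimmett, 1999, §2.5).
- **Geometric-mean step.** The integrand $b^2/(1+u)$ is the geometric mean of the squared test residual and the squared training residual. On the remaining mass, the first costs a factor $U$ and the second a factor $1$, which gives $\sqrt U$. ∎

**Remark 7 (Two special cases).** If $k(x,x)\le k_{\max}$, then $\mathcal D_\infty(U)\le Nk_{\max}/U$, so $\Gamma_n\le\max\{1,Lk_{\max}/\sigma^2\}$. Up to a logarithm, Theorem 6 replaces the leave-one-out factor $1+k_{\max}/\sigma^2$ by its square root. For Bayesian linear regression with $d$ features and any centered Gaussian prior, $\Gamma_n\le1+Ld$ once $n\ge2Ld$.

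### 3.2 The height of a single peak

The following configuration attains the square-root factor. It has parameters $d<n$, $U\ge1$, $0<\nu\le1$, $\omega>0$ and $\gamma>0$.

Suppose that $\Omega$ contains a cube $\mathcal C=\{\pm1\}^d$, on which $\rho$ is uniform with total mass $d/n$, and a further point $z$ of mass $\omega$. Let $e_0=\omega^{-1/2}\mathbf 1_{\{z\}}$. For $1\le l\le d$, let $e_l(\xi)=\sqrt{n/d}\,\xi_l$ on $\mathcal C$ and $e_l=0$ elsewhere. These functions are orthonormal. Rotate the first two:

$$\psi_+=\bar s\,e_1+s\,e_0,\qquad\psi_-=\bar s\,e_0-s\,e_1,\qquad s=U^{-1/4},\quad\bar s=\sqrt{1-s^2}.$$

We call $\mathcal C\cup\{z\}$ a *peak block* if $k$ vanishes between this set and its complement, and on this set

$$k=\frac UN\Big(\psi_+\otimes\psi_++\sum_{l=2}^de_l\otimes e_l\Big)+\frac\nu N\,\psi_-\otimes\psi_-,\qquad f=\gamma e_0.\tag{4}$$

**Proposition 8 (Height of a peak).** For every $\delta\in(0,1)$ there are $M_\delta,c_\delta>0$ with the following property. If the problem contains a peak block with $M_\delta\le U\le d$ and $n\omega\ge M_\delta$, then with probability at least $1-\delta$ over the $n$ inputs,

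$$G_2\ge c_\delta\sqrt U\,\gamma^2/\sigma^2.$$

The proof is in Appendix C.2. If $k$ and $f$ vanish outside the block, then $\mathcal A_n/n\le\gamma^2/(2\sigma^2)$, while $\mathcal I_n$ does not depend on $\gamma$. Taking $U=d$ and $\gamma$ large shows that the factor $\sqrt{1+Ld}$ given by Remark 7 is optimal up to $\sqrt L$.

The mechanism is as follows. While the cube holds fewer than $d$ samples, the model can fit the target at $z$ with $\psi_+$ and cancel $\psi_+$ at the observed points of the cube with $e_2,\dots,e_d$. Beyond $d$ samples this fails, and the SC rises steeply. Sampling fluctuations spread the rise over a relative window $d^{-1/2}$, and the prior spreads it over a relative window $U^{-1/2}$. Under a power law we have $U\approx N\lambda_d$, so the window is narrowest when $d\approx N^{1/(\alpha+1)}$.

### 3.3 Worst-case asymptotics of the Bayesian generalization error

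Define

$$\kappa_\infty=\frac{1-t}{\alpha+1},\qquad\kappa_\tau=\min\{(t_\tau-t)_+,\ \kappa_\infty\}.$$

**Theorem 9 (Upper bound).** Let Assumptions 3 and 4 hold with $\mu_0=0$, and let $\sigma^2=\Theta(n^t)$ with $1-\alpha<t<1$. Then

$$\mathbb EG(D_n)=O(n^{\chi_1})+\tilde O(n^{\chi_2+\kappa_\infty/2}).$$

If Assumption 5 also holds with $\tau<\frac{\alpha-1}2$, then $\kappa_\infty$ can be replaced by $\kappa_\tau$.

**Theorem 10 (Lower bound).** Fix $\alpha>1$, $\beta>\frac12$, $\tau>0$ and a sequence $\sigma^2=\Theta(n^t)$ with $1-\alpha<t<1$. There are a countable set $\Omega$, a distribution $\rho$, a kernel $k$ and a bounded target $f$, none depending on $n$, and an infinite set $\mathcal S\subset\mathbb N$, such that:

1. Assumptions 3, 4 and 5 hold, and $\mu_0=0$.
2. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n\in\mathcal S$, with probability at least $1-\delta$ over the inputs,
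$$\mathbb E_\epsilon G(D_n)\ge c\,n^{\max\{\chi_1,\ \chi_2+\kappa_\tau/2\}}.$$

Both theorems are proved in Appendix C.3. Since $\kappa_\tau=\kappa_\infty$ for large $\tau$, both parts of Theorem 9 are sharp. Thus

$$\max_{\rho,k,f}\ \limsup_{n\to\infty}\frac{\log\mathbb EG(D_n)}{\log n}=\max\Big\{\chi_1,\ \chi_2+\frac\kappa2\Big\},\tag{5}$$

where $\kappa=\kappa_\tau$ for the class of problems considered by Jin et al., and $\kappa=\kappa_\infty$ when Assumption 5 is dropped. Setting $t=0$ in the two theorems gives the following.

**Corollary 11 (Constant noise).** Fix $\sigma>0$ and consider all problems that satisfy Assumptions 3 and 4 with $\mu_0=0$. Their worst-case exponent is

$$\max\Big\{\frac1\alpha-1,\ \frac{1-2\beta}\alpha+\frac1{2(\alpha+1)}\Big\}.$$

We have $\mathbb EG(D_n)\to0$ for all of them if and only if $\beta>\frac12+\frac\alpha{4(\alpha+1)}$. If $\beta$ is strictly below this value, one of them has a bounded target and $\limsup_n\mathbb EG(D_n)=\infty$.

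The boundary case is covered because Theorem 10 loses no logarithm. In contrast, $\mathbb EF^0(D_n)/n\to0$ for every $\beta>\frac12$.

**Remark 12 (The noise threshold is sharp).** If $\beta\le\alpha/2$, then $\chi_2\ge\chi_1$. The rate of Jin et al. then fails for every $t\in(1-\alpha,t_\tau)$, on problems that satisfy all three of their assumptions. The excess exponent is $(t_\tau-t)/2$ just below the threshold, and it is capped by $(1-t)/(2\alpha+2)$. On the other hand, if $\beta>\frac\alpha2+\frac\alpha{4(\alpha+1)}$, their rate $n^{\chi_1}$ is an upper bound for all $1-\alpha<t<1$, with no condition on the eigenfunctions.

**Remark 13 (Necessary features of the examples).** For fixed $\sigma$, (2) shows that $\mathbb EG(D_m)$ exceeds $Bn^{\max\{\chi_1,\chi_2\}}$ for only $O(n/B)$ values $m\in[n,2n)$. The larger exponent can therefore occur only along a subsequence. The leave-one-out bound in Remark 7 also shows that, at constant noise, it requires $k(x,x)$ to be unbounded. The examples with $\tau<\frac{\alpha-1}2$ and vanishing noise have bounded kernels.

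## 4 Examples

Table 1 evaluates (5) for $\alpha=4$, the decay rate of the first-order arc-cosine kernel on the circle. The entries come from the theorems and are worst cases over all kernels with this decay. For $\tau=\frac12$ the threshold is $t_\tau=-1$, and the cap $\kappa_\infty$ takes over at $t=-\frac32$. The last three rows show the three regimes. In the last row the kernel is bounded and the SC per sample tends to zero, yet the learning curve can be unbounded.

| $\beta$ | $t$ | eigenfunctions | $\max\{\chi_1,\chi_2\}$ | worst-case exponent of $\mathbb EG$ |
|---|---|---|---|---|
| $3$ | $0$ | arbitrary | $-3/4$ | $-3/4$ |
| $2$ | $0$ | arbitrary | $-3/4$ | $-13/20$ |
| $1$ | $0$ | arbitrary | $-1/4$ | $-3/20$ |
| $3/5$ | $0$ | arbitrary | $-1/20$ | $+1/20$ |
| $2$ | $-1$ | $\tau=1/2$ | $-1/2$ | $-1/2$ |
| $2$ | $-5/4$ | $\tau=1/2$ | $-7/16$ | $-5/16$ |
| $2$ | $-2$ | $\tau=1/2$ | $-1/4$ | $+1/20$ |

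*Table 1: The exponent suggested by the SC and the worst-case exponent, for $\alpha=4$.*

## 5 Conclusion

The spectral bound on the stochastic complexity controls the generalization error of GPR at every sample size, up to a factor of order $\sqrt{\Gamma_n}$ on the approximation term. Under power laws this factor is at most $(n/\sigma^2)^{1/(2\alpha+2)}$ up to logarithms, and it is attained.

Several questions remain open. The upper and lower bounds differ by logarithmic factors. We have not treated $t\le1-\alpha$. For $\tau\ge\frac{\alpha-1}2$, our bounds under Assumption 5 need not match unless $\kappa_\tau=\kappa_\infty$. Finally, the extremal kernels are constructed for the purpose, and we do not know whether standard kernels with heavy-tailed inputs produce peaks of comparable height.

# Appendix

## A Proofs related to the stochastic complexity

The following notation is used throughout the appendix. Let

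$$\varphi(x)=\sigma^{-1}\big(\sqrt{\lambda_p}\,\phi_p(x)\big)_{p\ge1}\in\ell^2,\qquad\varphi_i=\varphi(x_i),\qquad S_m=\sum_{i\le m}\varphi_i\varphi_i^T,\qquad\Sigma=\mathbb E\,\varphi_1\varphi_1^T,$$

so that $n\Sigma=\mathrm{diag}(N\lambda_p)$. Define

$$J_m(\theta)=\sum_{i\le m}\big(f(x_i)/\sigma-\theta^T\varphi_i\big)^2+\|\theta\|^2,$$

with minimizer $\hat\theta_m$ and minimum $Q_m$. Then

$$J_m(\theta)=Q_m+(\theta-\hat\theta_m)^T(I+S_m)(\theta-\hat\theta_m).\tag{6}$$

The formulas for Bayesian linear regression give, at sample size $m$,

$$b_m=f/\sigma-\hat\theta_m^T\varphi,\qquad u_m=\varphi^T(I+S_m)^{-1}\varphi,\qquad v_m=\varphi^TS_m(I+S_m)^{-2}\varphi\le u_m.$$

Add the term for $x_{m+1}$ to (6) and minimize. With $b_m$ and $u_m$ evaluated at $x_{m+1}$, the minimizer is $\hat\theta_{m+1}=\hat\theta_m+\frac{b_m}{1+u_m}(I+S_m)^{-1}\varphi_{m+1}$. Hence

$$Q_{m+1}-Q_m=\frac{b_m^2}{1+u_m},\qquad f(x_{m+1})/\sigma-\hat\theta_{m+1}^T\varphi_{m+1}=\frac{b_m}{1+u_m}.\tag{7}$$

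Finally, let $\theta^*_p=N\sqrt{\lambda_p}\,\mu_p/(1+N\lambda_p)$ and $r=f/\sigma-\theta^{*T}\varphi$. A coordinatewise computation gives

$$W:=\mathbb EJ_n(\theta^*)=n\|r\|_{L^2(\rho)}^2+\|\theta^*\|^2=2\mathcal A_n,\qquad\mathbb EJ_{n+1}(\theta^*)\le\tfrac{n+1}nW.\tag{8}$$

*Proof of Proposition 2.* The KL divergence at $x$, averaged over the noise, equals

$$\frac12\Big[\log(1+u)-\frac{u-v}{1+u}\Big]+\frac{b^2}{2(1+u)}.$$

Let $G_1$ be the integral of the first term. Then (1) follows from $v\le u$ and $\log(1+u)\ge u/(1+u)$.

The matrix determinant lemma, Hadamard's inequality and Jensen's inequality give

$$\sum_{m=0}^{n-1}\mathbb E\int\log(1+u_m)\,d\rho=\mathbb E\log\det(I+S_n)\le\sum_p\log(1+N\lambda_p)=2\mathcal I_n.$$

Since $u_n\le u_m$ for $m<n$, this yields $\mathbb EG_1\le\mathcal I_n/n$.

The equality in (2) is the chain rule for the marginal likelihood. In the sum, the $G_1$ terms contribute at most $\mathcal I_n$ by the last display. By (7), the $G_2$ terms contribute $\frac12\mathbb EQ_n\le\frac12\mathbb EJ_n(\theta^*)=\mathcal A_n$. ∎

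## B Helper lemmas

Fix $U\ge1$. For a measurable $w:\Omega\to[0,1]$, put

$$\Sigma_w=\int w\,\varphi\varphi^Td\rho,\qquad\ell_w=\varphi^T(UI+n\Sigma_w)^{-1}\varphi.$$

We call $w$ *admissible* if $w\ell_w\le1/L$ almost everywhere.

**Lemma 14.** There is an admissible $w$ with $n\int(1-w)\,d\rho\le L\mathcal D(U)$. If $L\mathcal D_\infty(U)\le n$, then $w\equiv1$ is admissible.

*Proof.* The second claim holds because $\operatorname{ess\,sup}\ell_1=\mathcal D_\infty(U)/n$.

For the first, note that the map $w\mapsto1/(1+L\ell_w)$ preserves the pointwise order and takes values at most $1$. Its iterates $w_j$, started from $w_0\equiv1$, therefore decrease to a limit $w$. By dominated convergence $\Sigma_{w_j}\to\Sigma_w$ in trace norm, so $w=1/(1+L\ell_w)$. Thus $Lw\ell_w=1-w\le1$, and

$$n\int(1-w)\,d\rho=L\operatorname{Tr}\big[n\Sigma_w(UI+n\Sigma_w)^{-1}\big]\le L\mathcal D(U).$$

The last step uses $\Sigma_w\preceq\Sigma$. ∎

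We use the following inequality of Minsker (2017, Theorem 3.1 and §3.2). Let $Y_i$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|Y_i\|\le B$. Let $V=\sum_i\mathbb EY_i^2$. If $a>0$ and $a^2\ge\|V\|+Ba/3$, then

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>a\Big)\le14\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{a^2/2}{\|V\|+Ba/3}\Big).\tag{9}$$

**Lemma 15.** Let $w$ be admissible and let $\mathcal E=\{n\Sigma_w\preceq UI+2S_n\}$. Then $\mathbb P(\mathcal E^c\mid x_i)\le\frac1{n+1}$ almost surely, for each $i\le n+1$.

*Proof.* Let $S'=\sum_{i=2}^n\varphi_i\varphi_i^T$. The event $\mathcal E'=\{n\Sigma_w\preceq UI+2S'\}$ is contained in $\mathcal E$ and is independent of $x_1$ and $x_{n+1}$. By symmetry it suffices to show that it fails with probability at most $1/(n+1)$.

Put $\Xi=UI+n\Sigma_w$ and $Z_i=w(x_i)\,\Xi^{-1/2}\varphi_i\varphi_i^T\Xi^{-1/2}$. Then $\|Z_i\|=\operatorname{Tr}Z_i\le1/L$ and $n\mathbb EZ_1\preceq I$. For $2\le i\le n$, the operators $Y_i=\mathbb EZ_i-Z_i$ satisfy

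$$\|Y_i\|\le1/L,\qquad\sum_i\mathbb EY_i^2\preceq L^{-1}n\,\mathbb EZ_1.$$

Adjoin one extra coordinate, and $L$ further independent summands that act on it as $\pm1/L$ with equal probability. The enlarged family has $\|V\|=1/L$ and $\operatorname{Tr}V/\|V\|\le n+1$. By (9) with $a=\frac13$,

$$\mathbb P\Big(\Big\|\sum_{i=2}^nY_i\Big\|>\tfrac13\Big)\le14(n+1)e^{-L/20}\le\frac1{n+1}.$$

Outside this event,

$$n\mathbb EZ_1\preceq\sum_{i=2}^nZ_i+\big(\tfrac13+\tfrac1L\big)I\preceq\sum_{i=2}^nZ_i+\tfrac12I.$$

Conjugating by $\Xi^{1/2}$ and using $w\le1$ gives $n\Sigma_w\preceq S'+\frac12(UI+n\Sigma_w)$, which is $\mathcal E'$. ∎

**Lemma 16.** Let $m\sim\mathrm{Bin}(n,d/n)$. Given $m$, let $X$ be an $m\times d$ matrix of independent uniform signs, and put $R(\eta)=(\eta I+X^TX/d)^{-1}$. For $1/d\le\eta\le1$,

$$\mathbb ER_{11}(\eta)=\tfrac1d\,\mathbb E\operatorname{Tr}R(\eta)\le13\,\eta^{-1/2},\qquad\mathbb E\big[1/R_{11}(\eta)\big]\le15\,\eta^{1/2}.$$

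*Proof.* For a matrix $A$, write $P_A=\eta(\eta I+AA^T/d)^{-1}$, so that $0\preceq P_A\preceq I$. Let $j=\lceil d\sqrt\eta\rceil\le\min\{d,2d\sqrt\eta\}$, and let $X'$ consist of the first $m'=\min\{m,d-j\}$ rows of $X$. Deleting rows increases $R(\eta)$. Since $X'^TX'$ and $X'X'^T$ have the same nonzero eigenvalues,

$$\eta\operatorname{Tr}R(\eta)\le d-m'+\operatorname{Tr}P_{X'}.$$

Here $\mathbb E(d-m')\le j+\mathbb E|m-d|\le j+\sqrt d\le3d\sqrt\eta$.

Condition on $m$. Let $\xi$ be the $i$th row of $X'$, and let $\Pi$ be the projection onto the orthogonal complement of the other rows. Its rank $g$ is at least $j$. The Schur complement formula gives

$$(P_{X'})_{ii}\le\big(1+\xi^T\Pi\xi/(\eta d)\big)^{-1}.$$

Given $\Pi$, the variable $\xi^T\Pi\xi$ has mean $g$ and variance at most $2g$. It is therefore below $g/2$ with probability at most $8/g$. Using $\eta d\ge1$, we get

$$\mathbb E[(P_{X'})_{ii}\mid m]\le(2\eta d+8)/j\le10\sqrt\eta.$$

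There are at most $d$ rows, so $\eta\,\mathbb E\operatorname{Tr}R(\eta)\le13d\sqrt\eta$. The columns are exchangeable, which completes the first claim.

For the second claim, let $y$ be the first column of $X$ and let $Y$ be the remaining columns. The Schur complement formula gives $1/R_{11}(\eta)=\eta+y^TP_Yy/d$, whose mean over $y$ is $\eta+\operatorname{Tr}P_Y/d$. The matrix $P_Y-P_X$ has rank at most one and norm at most one. Hence

$$\operatorname{Tr}P_Y\le1+\operatorname{Tr}P_X=1+\eta\operatorname{Tr}R(\eta)+m-d.$$

Since $\mathbb Em=d$, we obtain $\mathbb E[1/R_{11}(\eta)]\le\eta+1/d+13\sqrt\eta\le15\sqrt\eta$. ∎

## C Proof of the main results

### C.1 Proofs related to the general bound

*Proof of Theorem 6.* Fix $U\ge1$ and an admissible $w$ with $q:=\int(1-w)\,d\rho\le\frac12$. Let $\Delta=Q_{n+1}-Q_n$, so that $\mathbb EG_2=\frac12\mathbb E\Delta$ by (7). Inside expectations, $w$, $b$ and $u$ are evaluated at $x_{n+1}$.

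We use one observation twice. The quantity $J_{n+1}(\theta^*)$ is a nonnegative constant plus the terms $r(x_i)^2$, each of which depends on a single input, and $Q_{n+1}\le J_{n+1}(\theta^*)$. So if a random variable $T\ge0$ satisfies $\mathbb E[T\mid x_i]\le a$ for every $i\le n+1$, then by (8)

$$\mathbb E[Q_{n+1}T]\le a\,\tfrac{n+1}nW.\tag{10}$$

*The removed mass.* Let $H=\sum_{i=1}^{n+1}(1-w(x_i)-q)$. Its summands are independent and centered, are bounded by $1$, and have variance at most $q$. Hence $\mathbb E[|H|\mid x_i]\le1+\sqrt{nq}$. Since $Q_{n+1}$ is symmetric in the inputs and $Q_n$ is independent of $x_{n+1}$,

$$\mathbb E[Q_{n+1}H]=(n+1)\,\mathbb E[Q_{n+1}(1-w-q)]=(n+1)\,\mathbb E[\Delta\,(1-w-q)].$$

Applying (10) to $T=|H|$ gives

$$(1-q)\,\mathbb E\Delta\le\mathbb E[w\Delta]+(1+\sqrt{nq})\,W/n.\tag{11}$$

*The remaining mass.* Let $\mathcal E$ be the event of Lemma 15. Since $\Delta\le Q_{n+1}$, applying (10) to $T=\mathbf 1_{\mathcal E^c}$ gives

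$$\mathbb E[w\Delta\mathbf 1_{\mathcal E^c}]\le W/n.\tag{12}$$

By (7), $b/(1+u)$ is the training residual of $\hat\theta_{n+1}$ at $x_{n+1}$. The $n+1$ training residuals are exchangeable, and their squares sum to at most $Q_{n+1}$. Therefore

$$\mathbb E\Big[\frac{b^2}{(1+u)^2}\Big]\le\frac{\mathbb EQ_{n+1}}{n+1}\le\frac Wn.\tag{13}$$

This is the leave-one-out estimate behind Remark 7.

Next, $b=r-(\hat\theta_n-\theta^*)^T\varphi$. On $\mathcal E$ we have $n\Sigma_w\preceq2U(I+S_n)$, so by (6)

$$n\int wb^2\,d\rho\le2n\|r\|_{L^2(\rho)}^2+4U(\hat\theta_n-\theta^*)^T(I+S_n)(\hat\theta_n-\theta^*)\le2W+4UJ_n(\theta^*).$$

Thus $\mathbb E[w^2b^2\mathbf 1_{\mathcal E}]\le6UW/n$. Write $w\Delta=w|b|\cdot\frac{|b|}{1+u}$. The Cauchy–Schwarz inequality and (13) give

$$\mathbb E[w\Delta\mathbf 1_{\mathcal E}]\le\sqrt{6U}\,W/n.\tag{14}$$

*Combining the estimates.* By (11), (12), (14) and $q\le\frac12$,

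$$\mathbb E\Delta\le2\big(2+\sqrt{6U}+\sqrt{nq}\big)\frac Wn\le2(2+\sqrt7)\sqrt{U+nq}\,\frac Wn.$$

Since $W=2\mathcal A_n$, we obtain $\mathbb EG_2\le10\sqrt{U+nq}\,\mathcal A_n/n$.

For each $U$ allowed in the first infimum in (3), Lemma 14 provides an admissible $w$ with $nq\le L\mathcal D(U)\le n/2$. For each $U$ allowed in the second, it provides one with $q=0$. Taking infima and adding $\mathbb EG_1\le\mathcal I_n/n$ completes the proof. ∎

### C.2 Proofs related to a single peak

*Proof of Proposition 8.* We prove the claim with probability $1-5\delta$, which suffices after rescaling $\delta$. Let $M=(390/\delta^2)^2$, and assume that $M\le U\le d$ and $n\omega\ge M$. Put $\eta=1/U$, so that $s^2=\sqrt\eta$.

*A good event.* Let the rows of $X$ be the inputs that fall in $\mathcal C$, and let $\hat m\,n\omega$ be the number of inputs equal to $z$. Write $R=R(\eta)$. Lemma 16 applies at both $\eta$ and $M\eta$. By Markov's inequality, and Chebyshev's inequality for $\hat m$, the following five bounds hold together with probability at least $1-5\delta$:

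$$\frac{\operatorname{Tr}R}d\le\frac{13}{\delta\sqrt\eta},\qquad\frac\delta{15\sqrt\eta}\le R_{11}\le\frac{13}{\delta\sqrt\eta},\qquad R_{11}(M\eta)\le\frac\delta{30\sqrt\eta},\qquad\hat m\ge\frac12.\tag{15}$$

Let $R_{\cdot1}$ be the first column of $R$. The resolvent identity gives $R-R(M\eta)\preceq M\eta R^2$. On the event (15) we therefore have

$$\|R_{\cdot1}\|^2=(R^2)_{11}\ge\frac\delta{30M}\,\eta^{-3/2}.\tag{16}$$

*The posterior.* Under the prior, the block is independent of its complement. Its posterior is thus that of a linear model with features $e_0,\dots,e_d$. By (4), the prior precision of the coefficients is $N(\eta I+a\psi\psi^T)$, where

$$\psi=(\bar s,-s,0,\dots,0)^T,\qquad a=1/\nu-\eta\ge\tfrac12.$$

The data add $N\,\mathrm{diag}(\hat m,X^TX/d)$. With $R_0=1/(\eta+\hat m)$, the posterior precision is $NA$, where

$$A=\mathrm{diag}(R_0,R)^{-1}+a\psi\psi^T.$$

The noise-averaged posterior mean of the coefficients is $\gamma\hat m\,A^{-1}(1,0,\dots,0)^T$. By the Sherman–Morrison formula, its last $d$ coordinates form the vector

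$$\zeta=\frac{\gamma\,\hat mR_0\,s\bar s}{1/a+\bar s^2R_0+s^2R_{11}}\;R_{\cdot1}.$$

On the event (15) we have $\hat mR_0\ge\frac12$ and $\bar s^2\ge\frac12$, and the denominator is at most $4+13/\delta$. By (16),

$$\|\zeta\|^2\ge c'_\delta\,\gamma^2\eta^{1/2}\eta^{-3/2}=c'_\delta\,\gamma^2U$$

for some $c'_\delta>0$ that depends only on $\delta$.

*The error on the cube.* The target vanishes on $\mathcal C$, and $A^{-1}\preceq\mathrm{diag}(R_0,R)$. So for $\xi\in\mathcal C$,

$$b(\xi)^2=\frac n{d\sigma^2}(\zeta^T\xi)^2,\qquad u(\xi)\le\frac{\xi^TR\xi}d.$$

Let $\mathbb E_\xi$ denote the uniform average over $\mathcal C$. Khintchine's inequality gives $(\mathbb E_\xi|\zeta^T\xi|)^2\ge\|\zeta\|^2/3$. By (1), the Cauchy–Schwarz inequality and (15),

$$G_2\ge\frac1{2\sigma^2}\,\mathbb E_\xi\frac{(\zeta^T\xi)^2}{1+u(\xi)}\ge\frac{(\mathbb E_\xi|\zeta^T\xi|)^2}{2\sigma^2(1+\mathbb E_\xi u)}\ge\frac{\|\zeta\|^2}{6\sigma^2(1+\operatorname{Tr}R/d)}\ge c_\delta\frac{\gamma^2\sqrt U}{\sigma^2}.\qquad∎$$

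### C.3 Proofs related to the worst-case asymptotics

*Proof of Theorem 9.* We have $N=\Theta(n^{1-t})$. Split each defining sum at $p=N^{1/\alpha}$, or at $p=(N/U)^{1/\alpha}$ for $1\le U\le N$. This gives

$$\mathcal I_n=O(N^{1/\alpha}),\qquad\mathcal D(U)=O\big((N/U)^{1/\alpha}\big),\qquad\mathcal A_n=\begin{cases}O\big(N^{1+(1-2\beta)/\alpha}\big),&2\beta-1<\alpha,\\O(\log N),&2\beta-1\ge\alpha.\end{cases}$$

Take $U=N^{1/(\alpha+1)}$. Then $\mathcal D(U)=O(U)$, and $2L\mathcal D(U)\le n$ for large $n$ because $\kappa_\infty<1$. Hence $\Gamma_n=O(n^{\kappa_\infty}\log n)$.

Under Assumption 5 with $\tau<\frac{\alpha-1}2$, the same splitting gives $\mathcal D_\infty(U)=O((N/U)^{(1+2\tau)/\alpha})$. For a large constant $C$ and all large $n$, the choice

$$U=\max\big\{1,\ CN(L/n)^{\alpha/(1+2\tau)}\big\}$$

therefore satisfies $L\mathcal D_\infty(U)\le n$. This $U$ is $\tilde O(n^{(t_\tau-t)_+})$. Together with the previous bound, this gives $\Gamma_n=\tilde O(n^{\kappa_\tau})$.

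Now apply Theorem 6. We have $\mathcal I_n/n=O(n^{\chi_1})$. If $2\beta-1<\alpha$, then $\mathcal A_n/n=O(n^{\chi_2})$ and both claims follow. Otherwise $\sqrt{\Gamma_n}\mathcal A_n=\tilde O(N^{1/(2\alpha+2)})=o(N^{1/\alpha})$, and the whole bound is $O(n^{\chi_1})$. ∎

*Proof of Theorem 10.* We start from a diagonal kernel and insert peak blocks at widely separated scales.

*The diagonal problem.* For each level $h\ge1$, take points $z_{h,l}$ with $1\le l\le2^h$ and masses

$$\rho(z_{h,1})=\omega_h:=\frac1{8h^2},\qquad\rho(z_{h,l})=2^{-h}\omega_h\quad(l\ge2).$$

Their total mass is less than $\frac12$. Let $\psi_{h,l}$ be the $L^2$-normalized indicator of $z_{h,l}$, and give it the eigenvalue $2^{-h\alpha}$. Define

$$f=\sum_h\gamma_h\,\omega_h^{-1/2}\mathbf 1_{\{z_{h,1}\}},\qquad\gamma_h=2^{h(1/2-\beta)}.$$

This function is bounded because $\beta>\frac12$, and it is not changed below.

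For large $n$, let $j=j(n)$ be the smallest integer with $\nu:=N2^{-j\alpha}\le1$. Then

$$2^{-\alpha}<\nu\le1,\qquad2^j/n=\Theta(n^{\chi_1}),\qquad\gamma_j^2/\sigma^2=\Theta(n^{\chi_2}).\tag{17}$$

Note that $\chi_1<0$, since $t>1-\alpha$.

*Inserting the blocks.* If $\kappa_\tau=0$, we insert no blocks and take $\mathcal S=\mathbb N$. Suppose that $\kappa_\tau>0$. Let $i=i(n)$ be the smallest integer with

$$d:=2^i\ge\max\{N^{1/(\alpha+1)},\ n^{1/(1+2\tau)}\},$$

and set $U=Nd^{-\alpha}$. Then

$$U\le d,\qquad\sqrt{n/d}\le d^\tau,\qquad U=\Theta(n^{\kappa_\tau}).\tag{18}$$

Since $U\to\infty$, we have $i(n)<j(n)$ for large $n$, and so $d/n\to0$ by (17). Also $i(n)\to\infty$ and $j(n)=O(i(n))$. We can therefore choose $\mathcal S=\{n_1<n_2<\cdots\}$ such that

$$1\le i(n_1)<j(n_1)<i(n_2)<j(n_2)<\cdots,\qquad U\ge16\text{ on }\mathcal S,\qquad\sum_{n\in\mathcal S}d/n\le\tfrac12.$$

For each $n\in\mathcal S$, add a new cube $\{\pm1\}^d$ of mass $d/n$. Define $e_l$ and $\psi_\pm$ as in Section 3.2, with $z=z_{j,1}$. Make three changes to the system of functions:

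- replace $\psi_{j,1}$ by $\psi_-$;
- replace $\psi_{i,2}$ by $\psi_+$;
- add $e_2,\dots,e_d$ as extra functions with eigenvalue $2^{-i\alpha}=U/N$.

The resulting system is orthonormal. In both cases, let $k$ be the kernel defined by the system and its eigenvalues. Assign the unused mass to one more point, at which all functions vanish. Each inserted cube, together with its point $z_{j,1}$, is a peak block with $\omega=\omega_j$ and $\gamma=\gamma_j$.

*Checking the assumptions.* Within level $h$, the $2^h$ functions $\psi_{h,l}$ have the same eigenvalue and still have disjoint supports. Let $(H_{ll'})$ be a Hadamard matrix of order $2^h$ with entries $\pm1$. As eigenfunctions we take

$$\phi_{h,l}=2^{-h/2}\sum_{l'}H_{ll'}\psi_{h,l'},$$

and we list any extra functions of the level alternately with these. Level $h$ contains between $2^h$ and $2^{h+1}$ eigenfunctions, so their indices satisfy $p=\Theta(2^h)$. This gives Assumption 3.

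Disjointness of the supports gives $\|\phi_{h,l}\|_\infty\le2^{-h/2}\max_{l'}\|\psi_{h,l'}\|_\infty$. The normalized indicators of level $h$ are bounded by $\sqrt8\,h\,2^{h/2}$. By (18) and $j=O(i)$, the functions $\psi_\pm$ and $e_2,\dots,e_d$ are bounded by $\max\{d^\tau,\sqrt8\,j\}=O(2^{i\tau})$. Every eigenfunction of level $h$ is therefore $O(2^{h\tau})$, which is Assumption 5.

In an unmodified level, every coefficient of $f$ has absolute value $2^{-h/2}\gamma_h=2^{-h\beta}$. For a block we have $e_0=\bar s\psi_-+s\psi_+$, with $s\le\frac12$ and $\gamma_j\le\gamma_i$. The coefficients in level $j$ thus have absolute value $\bar s\,2^{-j\beta}$. Those of the $\phi_{i,l}$ have absolute value

$$2^{-i/2}|\gamma_i\pm s\gamma_j|\in\big[\tfrac12\,2^{-i\beta},\ \tfrac32\,2^{-i\beta}\big].$$

The extra functions have coefficient zero, and no two of them are adjacent in the list. Hence Assumption 4 holds, and $\mu_0=0$.

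*The lower bound.* Let $n\in\mathcal S$ be large and $j=j(n)$. Consider a point $x$ of level $j$ that is not in a block. Suppose that it has mass $\omega'$ and is sampled $\hat m\,n\omega'$ times. Its posterior is one-dimensional, with

$$u(x)=\frac{\nu}{n\omega'(1+\hat m\nu)},\qquad v(x)=\frac{\hat m\nu^2}{n\omega'(1+\hat m\nu)^2},\qquad b(x)=\frac{f(x)}{\sigma(1+\hat m\nu)}.$$

By (17), $n\omega'\ge n2^{-j}/(8j^2)$ grows at least as a positive power of $n$. Chernoff's bound and a union bound show that, with probability tending to one, $\frac12\le\hat m\le2$ at all these points.

On that event, $u(x)\le1$ and $\omega'v(x)\ge c/n$ at each of them, where $c>0$ depends only on $\alpha$. There are at least $2^j-1$ such points, so (1) and (17) give $G_1\ge c'n^{\chi_1}$.

If $\kappa_\tau=0$, the point $z_{j,1}$ is among them, and it gives $G_2\ge\gamma_j^2/(36\sigma^2)=\Theta(n^{\chi_2})$.

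If $\kappa_\tau>0$, then $U\to\infty$ and $n\omega_j\to\infty$ along $\mathcal S$, so Proposition 8 applies for large $n$. By (17) and (18), with probability at least $1-\delta/2$,

$$G_2\ge c_{\delta/2}\sqrt U\,\gamma_j^2/\sigma^2=\Theta(n^{\chi_2+\kappa_\tau/2}).$$

Adding the bounds on $G_1$ and $G_2$ completes the proof. ∎
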